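# A short proof that the matching and netflow distances are metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramon and Bruynooghe compare two finite sets of points by an optimal matching, with a fixed penalty for each unmatched point, and two weighted sets by an optimal flow. Their main theorem says that both constructions give metrics. This paper proves both statements by one short argument, in which flow through the middle set is rerouted directly until none is left. The argument needs no padding to a common size, no truncation of the ground distance, no gluing formula and no duality. Short proofs of the accompanying results on computation, normalisation and renaming are included.

**Keywords:** distances, matchings, network flows, first order logic.

# 1 Introduction

Clauses and models are finite sets of atoms, so a learner that compares them must lift a distance between points to a distance between sets. The Hausdorff distance does this, but is governed by a single worst point. The surjection and linking measures of Eiter and Mannila [5] use every point, but fail the triangle inequality. Ramon and Bruynooghe [15, 16] resolved this with the *matching distance* and its weighted generalisation, the *netflow distance*. Their framework rests on the theorem that these are metrics [15, Theorems 5 and 8], which we call the main theorem.

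Several proofs are known. In [15] there are two separate calculations: a count over six classes of points for matchings, and a product formula with triple sums for flows. Rahmathullah et al. [14] pass from matchings to permutations and distinguish three cases according to the sizes of the sets. Piccoli and Rossi [13] restrict two transport plans to a common part and then invoke the triangle inequality for the Wasserstein distance. One can also appeal to Kantorovich duality (see [8, 9]).

The simplest route known to us is that of Müller, Schuhmacher and Mateu [11], which Heinemann, Klatt and Munk [9] follow for weighted sets. It truncates the ground distance, adjoins a dummy point and pads the sets to the same size. One must then justify this reduction and still prove the theorem for sets of equal size.

Here we repeat a single operation: replace flow along $x\to b\to z$ by flow along $x\to z$. The operation is classical, and so is the use of a reservoir for unmatched weight (see section 6). The simplification comes from applying the operation only at genuine points $b$ and keeping no account of the reservoir. The sizes of the sets then play no role, and integer and real flows are treated together.

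Section 2 fixes the definitions and section 3 gives the rerouting argument. Section 4 deduces the main theorem and treats Euclidean variants, computation and normalisation. Section 5 covers sets of atoms. Section 6 compares the proof with earlier ones.

# 2 Preliminaries

**Definition 1 (distance)** *A distance, or metric, is a symmetric function $d(x,y)\ge 0$ that vanishes exactly when $x=y$ and satisfies $d(x,z)\le d(x,y)+d(y,z)$.*

We fix a set $X$, a distance $d$ on $X$ and a constant $M>0$. We do not assume that $d\le M$.

**Definition 2 (matching distance)** *A matching between finite sets $A,B\subseteq X$ is a set $m\subseteq A\times B$ that uses each element of $A$ and each element of $B$ at most once. The matching distance is*

$$d^m(A,B)=\min_m\Big[\sum_{(a,b)\in m}d(a,b)+\frac M2\,(\#A+\#B-2\,\#m)\Big].$$

**Definition 3 (weighted set)** *A weighted set is a finite set $A\subseteq X$ together with a function $W_A:A\to(0,\infty)$. Its total weight is written $|A|$. Two weighted sets are equal if they have the same points and the same weights.*

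Let $*$ be a symbol outside $X$, and write $A^*=A\cup\{*\}$. The cost $w$ of moving one unit is

$$w(x,y)=d(x,y),\qquad w(x,*)=w(*,x)=M/2,\qquad w(*,*)=0\qquad(x,y\in X).$$

**Definition 4 (netflow distance)** *Let $A,B$ be weighted sets and let $Q\ge|A|+|B|$. Take a source $s$, a sink $t$ and disjoint copies of $A^*$ and $B^*$, with the following edges:*

- *from $s$ to each $a\in A$ with capacity $W_A(a)$, and from $s$ to $*\in A^*$ with capacity $Q-|A|$;*
- *from each $b\in B$ to $t$ with capacity $W_B(b)$, and from $*\in B^*$ to $t$ with capacity $Q-|B|$;*
- *from each $x\in A^*$ to each $y\in B^*$ with unlimited capacity.*

*The middle edge $(x,y)$ costs $w(x,y)$ per unit, and the other edges are free. The netflow distance $d^N(A,B)$ is the least cost of a nonnegative flow of maximal value from $s$ to $t$.*

The minimum exists because the maximal flows form a nonempty compact set. Positivity of $M$ and of the weights is tacit in [15], and is needed to separate distinct sets. In [15] the middle edges other than $(*,*)$ have capacity 1. This changes nothing when all weights are at most 1, as they are in the weightings used there. For larger weights that bound has to be dropped, as the following example shows.

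**Example 1** *Let $A$ be a single point $a$ of weight 2. With middle capacities 1, a maximal flow from $A$ to $A$ must put one unit on $(a,*)$ and one on $(*,a)$. This would give $d^N(A,A)=M\neq0$.*

# 3 Plans between weighted sets

**Definition 5 (plan)** *A plan from $A$ to $B$ is a function $f:A^*\times B^*\to[0,\infty)$ under which a total of $W_A(a)$ leaves each $a\in A$ and a total of $W_B(b)$ enters each $b\in B$. Nothing is required at $*$. The cost of $f$ is $w(f)=\sum_{x,y}f(x,y)\,w(x,y)$.*

The first lemma restates Definitions 2 and 4 in these terms.

**Lemma 1** *$d^N(A,B)$ is the least cost of a plan from $A$ to $B$. If all weights are 1, then $d^m(A,B)$ is the least cost of an integer plan.*

PROOF: The maximal flows are those that saturate every edge at $s$ and at $t$, so their middle parts are plans. Conversely, let a plan move a total of $\mu$ from $A$ to $B$. Resetting its free entry $f(*,*)$ to $Q-|A|-|B|+\mu\ge0$ makes it the middle part of a maximal flow of the same cost.

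With unit weights, an integer plan joins each point to exactly one partner or to $*$. Apart from the free entry, it is thus a matching in which each unmatched point pays $M/2$. $\square$

For $x,z\in X\cup\{*\}$ and $b\in X$ we have

$$w(x,z)\le w(x,b)+w(b,z).\tag{1}$$

If $x,z\in X$, this is the triangle inequality for $d$. Otherwise the left side is at most $M/2$ and the right side contains a term $M/2$.

**Lemma 2 (rerouting)** *Let $f$ be a plan from $A$ to $B$ and $g$ a plan from $B$ to $C$. Then there is a plan $h$ from $A$ to $C$ with $w(h)\le w(f)+w(g)$, which is integer if $f$ and $g$ are.*

PROOF: Superpose $f$ and $g$ on three disjoint layers $A^*$, $B$, $C^*$, where edges out of $*$ start in the first layer and edges into $*$ end in the third. Each $b\in B$ is balanced: as much flow enters it as leaves it.

So if any edge at $b$ carries flow, there are edges $(x,b)$ and $(b,z)$ that both do. Subtract the smaller of their two amounts from both, and add it to $(x,z)$. This preserves the balance in $B$, the amounts leaving the points of $A$, the amounts entering the points of $C$, and integrality. By (1) it does not increase the cost.

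Each such step empties an edge touching $B$ and adds flow to no edge touching $B$. After finitely many steps no flow touches $B$, and what remains is the required plan $h$. $\square$

**Example 2** *Let $X=\mathbb R$ and $M=4$, and let $A=\{0\}$, $B=\{1\}$, $C=\{3\}$ have weights $2$, $3$, $1$. Take $f(0,1)=2$, $f(*,1)=1$, of cost 4, and $g(1,3)=1$, $g(1,*)=2$, of cost 6. Rerouting $0\to1\to3$, then $0\to1\to*$, then $*\to1\to*$ leaves one unit on each of $(0,3)$, $(0,*)$ and $(*,*)$. This is a plan from $A$ to $C$ of cost $5\le 4+6$.*

# 4 Distances between sets of points

**Matching and netflow distances.** The main theorem now follows.

**Theorem 1** *$d^m$ is a distance on the finite subsets of $X$, and $d^N$ is a distance on the weighted sets.*

PROOF: We use Lemma 1, with integer plans for $d^m$ and arbitrary plans for $d^N$. Costs are nonnegative, and reversing a plan preserves its cost. A plan has cost 0 exactly when it uses only edges of the form $(x,x)$, and such a plan exists exactly when $A=B$. Lemma 2, applied to two optimal plans, gives the triangle inequality. $\square$

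The rest of this section and the next cover the accompanying results of [15]. Theorem 1 does not depend on them.

**Euclidean variants.** A version with squared distances is asserted without proof in [15]. The same rerouting handles every exponent.

**Proposition 1** *Let $1\le p<\infty$. Theorem 1 remains true if the cost of a plan is replaced by $\big(\sum f(x,y)\,w(x,y)^p\big)^{1/p}$.*

PROOF: Only the triangle inequality needs attention. For each step in Lemma 2, record the triple $(\varepsilon,u,v)$ consisting of the amount moved, $u=w(x,b)$ and $v=w(b,z)$. Also record $(f(x,*),w(x,*),0)$ for each $x\in A^*$, and $(g(*,z),0,w(*,z))$ for each $z\in C^*$. Summing over the records, the $p$-th powers of the costs of $f$ and $g$ are $\sum\varepsilon u^p$ and $\sum\varepsilon v^p$. That of $h$ is at most $\sum\varepsilon(u+v)^p$. Minkowski's inequality finishes the proof. $\square$

**Computation.** Computing $d^m$ is an assignment problem, which gives [15, Theorem 6]. For completeness we include the classical solution by shortest paths (compare [4]). It uses the Bellman–Ford algorithm [1], which finds a shortest path in $O(k^3)$ operations in a directed graph with $k$ vertices and no negative cycle.

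**Theorem 2** *Let $n=\max(\#A,\#B)$. Then $d^m(A,B)$ can be computed with at most $n^2$ evaluations of $d$ and $O(n^4)$ further operations.*

PROOF: Number the points as $a_i$ and $b_j$. For $i,j\le n$ put $c(i,j)=\min\{0,\,d(a_i,b_j)-M\}$, or $c(i,j)=0$ if $a_i$ or $b_j$ does not exist. Every matching extends to a permutation, and the negative entries selected by a permutation form a matching. Hence

$$d^m(A,B)=\frac M2(\#A+\#B)+\min_\pi\sum_{i=1}^n c(i,\pi(i)).$$

We solve the upper left $k\times k$ blocks for $k=1,\dots,n$. After reordering the first $k-1$ columns, we may suppose that the identity is optimal for the block of size $k-1$. On $\{1,\dots,k\}$, give the edge $i\to j$ the length $c(i,j)-c(i,i)$. The cost of a permutation minus that of the identity is the total length of its cycles.

Therefore no cycle avoiding $k$ is negative. It follows that a shortest cycle through $k$ (possibly the loop), with all other indices fixed, is optimal for the block of size $k$. Splitting $k$ into a start vertex and an end vertex, we find this cycle by one run of Bellman–Ford. $\square$

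**Normalised distances.** Let $D$ be $d^m$ or $d^N$, and write $r(A)=D(A,\emptyset)$. Put

$$\bar D(A,B)=\frac{2D(A,B)}{D(A,B)+r(A)+r(B)},\qquad \bar D(\emptyset,\emptyset)=0.$$

For $D=d^m$ and $M=1$ we have $r(A)=\#A/2$, and $\bar D$ is the function $d^{m,n}$ of [15, Theorem 7]. It is an instance of the Steinhaus transform [3, 10]. The standard proof below replaces Lemma 1 and Theorems 2–4 of [15].

**Theorem 3** *$\bar D$ is a distance with values in $[0,1]$.*

PROOF: The bound follows from $D(A,B)\le r(A)+r(B)$. Symmetry and separation are inherited from $D$. For the triangle inequality we may assume that $A,B,C$ are distinct. Put $x=D(A,B)$ and $y=D(B,C)$. Then

$$\bar D(A,C)\le\frac{2x+2y}{x+y+r(A)+r(C)}\le\frac{2x}{x+r(A)+r(B)}+\frac{2y}{y+r(B)+r(C)}.$$

The first step uses $D(A,C)\le x+y$ and the fact that $u\mapsto u/(u+r(A)+r(C))$ is increasing. The second uses $r(B)\le y+r(C)$ and $r(B)\le x+r(A)$. The right side is $\bar D(A,B)+\bar D(B,C)$. $\square$

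# 5 Distances between sets of atoms

Now let $X$ be the set of atoms. A renaming is a permutation of finitely many variables, so the renamings form a group. The last level of the framework [15, Theorem 9] is the usual quotient by a group of isometries, and our argument is essentially the one given there.

**Theorem 4** *Let $D$ be $d^m$ or its normalisation, and suppose that $D(A\theta,B\theta)=D(A,B)$ for all $A,B$ and all renamings $\theta$. Then $D_r(A,B)=\min_{\sigma,\theta}D(A\sigma,B\theta)$ is a distance on finite sets of atoms taken up to renaming.*

PROOF: Symmetry is clear. By invariance it suffices to minimise $D(A,B\theta)$. This value depends only on which variables of $B$ are sent to which variables of $A$: if $\theta$ and $\theta'$ agree in that respect, then $B\theta'=B\theta\rho$ for a renaming $\rho$ fixing the variables of $A$. So the minimum is attained, and it is 0 exactly when $A$ is a renaming of $B$. Finally, for all renamings $\theta$ and $\tau$,

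$$D_r(A,C)\le D(A,C\tau\theta)\le D(A,B\theta)+D(B\theta,C\tau\theta)=D(A,B\theta)+D(B,C\tau).$$

Minimising over $\theta$ and $\tau$ gives the triangle inequality. $\square$

If the number of variables is bounded, so is the number of renamings to be tried. Theorem 2 then gives polynomial time.

# 6 Discussion

The proof of the main theorem consists of the restatement in Lemma 1, inequality (1) and the rerouting step. It cites no result about flows or optimal transport. The following table compares it with the padding route of [9, 11].

| Step of the padding route | In the present proof |
|---|---|
| Truncate $d$ at $M$, adjoin $*$, and check that the result is a metric | Only (1) is needed, since $*$ is never a middle vertex |
| Show that truncation and padding preserve the optimum | Lemma 1 only rewrites the definitions, without using optimality |
| Pad all three sets to one size, without changing their distances | Not needed |
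| Compose permutations or, for weights, glue two couplings by a product formula and check marginals and cost [12, section 2.4] | One rerouting step covers both cases |

The proof for flows in [15] also routes through $*$. It therefore uses $d(a,c)\le w(a,*)+w(*,c)=M$, an assumption that we do not need.

Neither the theorems nor the individual ingredients are new. Rerouting is the elementary step in decomposing a flow into paths [7]. It is also the standard way to remove intermediate stops from a transportation plan (see [18] for a recent account). Rubner, Tomasi and Guibas [17] follow pieces of flow through the middle set when the total weights are equal. Figalli and Gigli [6] use a reservoir with no balance condition, together with an adapted gluing lemma for general measures. Lemma 2 can be read as a finite, greedy substitute for that lemma.

For unit weights, rerouting amounts to composing two matchings, as is done in [15] and, for ordered sets, in [2]. There the saving is that unmatched points no longer have to be counted. The larger saving is for weighted sets, which now take no more work than matchings.
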